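\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\begin{document}

\title{\Large \bf A short proof of the relative error bound for the phylogenetic scan test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The phylogenetic scan test (PhyloScan) of Tang, Ma and Nicolae replaces an intractable p-value by a computable upper bound, and their main theorem controls the relative error of this replacement. We give a short, self-contained proof of that theorem. One change of variables describes a triplet of chi-square variables whose sum crosses a threshold, in terms of random variables that do not depend on the threshold. Both the monotonicity needed in the proof and the probability of overlapping exceedances can be read off from this description. The proof uses no transport theorem, concentration inequality or numerical integration. It yields a smaller constant over a wider range of thresholds, and it closes a gap in the original argument.
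\end{abstract}

\section{Introduction}

Differences in microbiome composition between groups of subjects often show up at several consecutive nodes of a phylogenetic tree. The PhyloScan test [\cite{TMN}; see also \cite{Tang}] exploits this by adding node statistics along chains of three nodes and taking the largest sum. Its p-value is the probability of a union of dependent events, which the test bounds from above by refining earlier inequalities of Bonferroni type [\cite{Hunter}, \cite{Worsley}, \cite{Efron} and \cite{Taylor}]. An exceedance is counted only when its earlier neighbors stay below the threshold. The same device is known as declumping in Poisson approximation [e.g. \cite{AGG}]. For Poisson approximation of moving sums on a line, see \cite{DK}.

The guarantee behind the test is Theorem 2 of \cite{TMN}, an explicit bound of order $1/w$ on the relative error at threshold $w$. The only proof we know is the original one, which we cite in its arXiv version. Its longest step asserts that the probability of each declumped event, divided by the $\chi^2_3$ tail probability, increases with $w$. This is argued by differentiating an integral over a moving region with the Reynolds transport theorem. The proof also needs the numerical value of a non-elementary integral at $w=12$ and a tail inequality of \cite{LM}.

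We instead condition on the event that one node statistic is below $w$ while the sum over its triplet is above $w$. Given this event, the node statistics divided by $w$ can be written down explicitly, and each is a nonincreasing function of $w$. Monotonicity follows without differentiation, and the same formula handles triplets that share a node. We retain from \cite{TMN} the classification of pairs of triplets by their overlap and the splitting of the denominator into two terms, but we assume none of their results.

Section \ref{sec:setup} recalls the test and its tail bound. Section \ref{sec:main} states the conditional representation and the error bound. Section \ref{sec:disc} compares the two arguments. Complete proofs are in the appendix.

\section{The scan statistic and its tail bound} \label{sec:setup}

We use the setting and notation of \cite{TMN}. Let $\mathcal{B}_1,\dots,\mathcal{B}_b$, $b\ge1$, be the triplets of a rooted tree, each made of an internal node, its parent and one of its internal children. Let $\mathcal{I}$ be the set of scanned nodes, namely those lying in some triplet. The error bound concerns the limiting null model, in which the node statistics $Z_A$, $A\in\mathcal{I}$, are independent $\chi^2_1$ variables. Put
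$$W_i=\sum_{A\in\mathcal{B}_i}Z_A,\qquad B_i=\{W_i>w\},\qquad P_0=P\Big(\bigcup_{i=1}^b B_i\Big),$$
so that $P_0$ is the p-value of an observed maximum $w$. Each $W_i$ has the $\chi^2_3$ density $f_3(w)=\sqrt{w/(2\pi)}\,e^{-w/2}$. We write $Q(w)=1-F_3(w)$ for its tail probability.

Let $\mathcal{M}=\{\mathcal{M}_1,\dots,\mathcal{M}_m\}$ be any partition of $\mathcal{I}$ into blocks, each contained in a triplet, and let $\mathcal{N}_i=\{j<i:|\mathcal{B}_i\cap\mathcal{B}_j|=2\}$. Define the events
$$M=\bigcup_{k=1}^m\Big\{\sum_{A\in\mathcal{M}_k}Z_A>w\Big\},\qquad E_i=B_i\cap M^c\cap\bigcap_{j\in\mathcal{N}_i}B_j^c.$$
The PhyloScan bound and its error are
$$P_U=P(M)+\sum_{i=1}^bP(E_i),\qquad \epsilon_U=P_U-P_0.$$
All these events and probabilities depend on $w$.

\section{Conditioning on a threshold crossing} \label{sec:main}

\subsection{Overview}

Every node lies in a block, so no single $Z_A$ exceeds $w$ on $M^c$. Hence, for any node $A\in\mathcal{B}_i$, the event $E_i$ is contained in the crossing event
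$$C=\{Z_A\le w<W_i\}.$$
Conditioning on $C$ has a very simple effect.

\begin{thm} \label{thm1}
Let $w>0$ and $\mathcal{B}_i=\{A,A',A''\}$. Then $P(C)=2f_3(w)$, and the conditional distribution of $(Z_A,Z_{A'},Z_{A''})/w$ given $C$ is that of
\begin{equation} \label{rep}
\Big(U^2,\ \ \Theta\big(1-U^2+X/w\big),\ \ (1-\Theta)\big(1-U^2+X/w\big)\Big),
\end{equation}
where $U\sim\mathrm{Uniform}(0,1)$, $X\sim\chi^2_2$ and $\Theta\sim\mathrm{Beta}(\frac12,\frac12)$ are independent.
\end{thm}

Appendix A1 verifies this by one substitution. The ingredients are classical: $U$ reflects Archimedes' theorem that a coordinate of a uniform point on the sphere is uniform, and $X$ reflects the lack of memory of the exponential distribution.

\subsection{Bounding the relative error}

\begin{thm} \label{thm2}
Among the triplets that are not blocks of $\mathcal{M}$, let $\xi_1$ be the number of unordered pairs that are disjoint and $\xi_2$ the number that share exactly one node. Let $\xi_3$ be the number of blocks of size three. Suppose that $w_T>1$ and $(\xi_3-1)Q(w_T)<0.1$, and let $\xi_T$ be the value of $\sum_iP(E_i)/Q(w)$ at $w=w_T$. Then for all $w\ge w_T$,
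\begin{equation} \label{main}
0\le\frac{\epsilon_U}{P_U}\le\frac{\xi_1Q(w)+\xi_2/(w-1)}{0.95\xi_3+\xi_T}
=\mathcal{O}\big(\sqrt{w}\,e^{-w/2}\big)+\mathcal{O}(w^{-1}).
\end{equation}
The upper bound is strict unless $\xi_1=\xi_2=0$.
\end{thm}

The proof is in Appendix A2. If $w_T\ge12$, then $w/(w-1)\le12/11<9/8<0.9\sqrt{\pi/2}$, and (\ref{main}) gives
$$\frac{\epsilon_U}{P_U}<\frac{\xi_1\big(1-F_3(w)\big)}{0.95\xi_3+\xi_T}+\frac{0.9\xi_2}{0.95\xi_3+\xi_T}\sqrt{\frac{\pi}{2}}\cdot\frac1w=\mathcal{O}(e^{-w/6})+\mathcal{O}(w^{-1}).$$
This is Theorem 2 of \cite{TMN}, with its hypotheses and constants. In the degenerate case $\xi_1=\xi_2=0$ both sides are zero, so there the inequality, like the original, must be read as an equality.

\section{Discussion} \label{sec:disc}

Theorem \ref{thm1} also closes a gap. Write $g(w)=P(E_i)$. The transport argument of \cite{TMN} shows that $g'>Q'$, and infers $(g/Q)'>0$ from this and $g<Q$. Because $Q'$ is negative, the inference is not valid: $g=Q^2/2$ satisfies both premises, although $g/Q$ decreases. The first step of Appendix A2 shows that the monotonicity they need is nevertheless true.

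The proof never uses the tree. Theorem \ref{thm2} therefore holds for any finite family of distinct three-element windows, listed in any order. The window size does matter, since the exact form of (\ref{rep}) relies on a sum of two node statistics being exponential.

\appendix
\section*{Appendix}

\subsection*{A1. Proof of Theorem 1}

Put $Y=Z_A$, $S=Z_{A'}+Z_{A''}$ and $\Theta=Z_{A'}/S$. By polar coordinates for two independent standard normal variables, $S\sim\chi^2_2$ and $\Theta\sim\mathrm{Beta}(\frac12,\frac12)$, and $Y,S,\Theta$ are independent. The substitution
$$y=wu^2,\qquad s=w(1-u^2)+x$$
maps $\{0<u\le1,\ x>0\}$ bijectively onto the region $\{0<y\le w<y+s\}$ that defines $C$. Its Jacobian is $2wu$, so the joint density of $(Y,S)$ on this region becomes
$$\frac{e^{-(y+s)/2}}{2\sqrt{2\pi y}}\,dy\,ds=2f_3(w)\cdot du\cdot\tfrac12e^{-x/2}\,dx.$$
The right side is $2f_3(w)$ times the distribution of $(U,X)$, which proves both claims. \qed

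\subsection*{A2. Proof of Theorem 2}

We use the Bonferroni inequalities, which state that for any events $D_i$,
\begin{equation} \label{bon}
0\le\sum_iP(D_i)-P\Big(\bigcup_iD_i\Big)\le\sum_{j<i}P(D_i\cap D_j).
\end{equation}
We also use the ratio
$$\rho(w)=\frac{Q(w)}{P(C)}=\int_0^\infty\frac{f_3(w+x)}{2f_3(w)}\,dx=\mathbb{E}\sqrt{1+X/w},$$
which is decreasing in $w$. Since $\sqrt{1+t}\ge1+t/2-t^2/8$ for $t\ge0$, while $\mathbb{E}X=2$ and $\mathbb{E}X^2=8$, we have
\begin{equation} \label{rho}
\rho(w)\ge1+1/w-1/w^2.
\end{equation}

\medskip\noindent\emph{Lower bound on $P_U$.}
Fix $i$ and $A\in\mathcal{B}_i$. Given $C$, the event $E_i$ says that the sums of the scaled statistics $Z_D/w$ over certain fixed sets of nodes are at most $1$. We can realize these scaled statistics by (\ref{rep}) on $\mathcal{B}_i$, and by independent $\chi^2_1$ variables divided by $w$ elsewhere. Every coordinate is then nonincreasing in $w$, so $P(E_i\mid C)$ is nondecreasing. Hence so is $P(E_i)/Q(w)=P(E_i\mid C)/\rho(w)$, which gives $\sum_iP(E_i)\ge\xi_TQ(w)$ for $w\ge w_T$.

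Applying (\ref{bon}) to the independent exceedances of the $\xi_3$ blocks of size three gives $P(M)\ge\xi_3Q(w)-\binom{\xi_3}{2}Q(w)^2\ge0.95\xi_3Q(w)$. Therefore
\begin{equation} \label{lower}
P_U\ge(0.95\xi_3+\xi_T)\,Q(w).
\end{equation}
The constant is positive: if $\xi_3=0$, then $E_1$ occurs whenever all node statistics lie in $(w/3,w/2)$, so $\xi_T>0$.

\medskip\noindent\emph{Upper bound on $\epsilon_U$.}
We have $M\subset\bigcup_iB_i$. On $M^c$, if $i$ is the first index for which $B_i$ occurs, then $E_i$ occurs. So $\bigcup_iB_i$ is the disjoint union of $M$ and $\bigcup_iE_i$, and (\ref{bon}) gives
$$0\le\epsilon_U\le\sum_{j<i}P(E_i\cap E_j).$$
By the definition of the $E_i$, a term vanishes if the two triplets share two nodes or if either is a block. Each of the remaining $\xi_1$ disjoint pairs contributes at most $P(C)P(B_j)<Q(w)^2$, by independence.

For each of the remaining $\xi_2$ pairs, define $C$ using the shared node $A$. Given $C$, Theorem \ref{thm1} lets us write $Z_A=wU^2$. The other two nodes of $\mathcal{B}_j$ add an independent $\chi^2_2$ variable, which exceeds $t\ge0$ with probability $e^{-t/2}$. Thus, with $a=w/2$,
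$$wP(B_j\mid C)=2ae^{-a}\int_0^1e^{au^2}du=e^{-a}\sum_{k\ge0}\Big(1+\frac1{2k-1}\Big)\frac{a^k}{k!}.$$
Replacing $2k-1$ by $k+1$ increases this sum. Indeed, no term with $k\ge4$ decreases, and the terms with $k\le3$ change by $2-a/2+a^3/120$ in total. This is positive because $1+1+a^3/125\ge3a/5$ by the inequality of arithmetic and geometric means. Hence
$$wP(B_j\mid C)<e^{-a}\Big(e^a+\frac{e^a-1}{a}\Big)<1+\frac2w.$$
Together with (\ref{rho}), this gives for $w>1$
$$\frac{P(E_i\cap E_j)}{Q(w)}\le\frac{P(B_j\mid C)}{\rho(w)}<\frac{w+2}{w^2+w-1}<\frac1{w-1}.$$

Summing over pairs, we obtain $\epsilon_U\le Q(w)\big(\xi_1Q(w)+\xi_2/(w-1)\big)$, strictly unless $\xi_1=\xi_2=0$. Dividing by (\ref{lower}) proves the inequality in (\ref{main}). The rate follows from $Q(w)=2f_3(w)\rho(w)\le2f_3(w)\rho(1)$. \qed

\end{document}
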